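# Uniqueness Radius and Number of Solutions under Newton–Mysovskikh Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m\le n$ equations in $n$ unknowns whose derivative is $L$-Lipschitz and non-degenerate with constant $\mu$ on a ball of radius $\rho$. The convergence radius of damped Newton method is known to grow linearly with $\rho$. We ask what the same assumptions say about uniqueness in a concentric ball of radius $r<\rho$. The answer depends on $\omega=Lr^2/(\mu(\rho-r))$. A square system has at most one solution in the small ball if $\omega<4+3\sqrt2$, and no larger constant is valid for all dimensions and norms. For under-determined systems, the solutions in the small ball are connected by solutions in the large one if $\omega<2$, which is sharp in maximum norms. If $\rho-r\ge\mu/L$, at most $C_n(1+\omega)^{(n-1)/2}$ components of the solution set meet the small ball. This exponent is sharp.

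## 1 Introduction

We study the solution set of the equation
$$P(x)=0,\tag{1}$$
where $P$ maps a ball $B_\rho=\{x\in\mathbb R^n:\|x-x_0\|\le\rho\}$ to $\mathbb R^m$, $m\le n$. The norms in both spaces are arbitrary. Two assumptions are in force throughout:
$$\|P'(x_a)-P'(x_b)\|\le L\|x_a-x_b\|,\qquad x_a,x_b\in B_\rho,\tag{2}$$
$$\|P'(x)^Th\|_*\ge\mu\|h\|_*,\qquad h\in\mathbb R^m,\ x\in B_\rho,\tag{3}$$
with $L,\mu>0$. For $m=n$, condition (3) reads $\|P'(x)^{-1}\|\le1/\mu$.

This is the setting of [Mysovskikh, 1949] and [Polyak, 1964]. It was shown in [Polyak & Tremba, 2017] that the method
$$z_k=\arg\min_{P'(x_k)z=P(x_k)}\|z\|,\qquad x_{k+1}=x_k-\gamma_kz_k,\qquad \gamma_k=\min\Big\{1,\frac{\mu^2}{L\|P(x_k)\|}\Big\}\tag{4}$$
converges for initial residuals up to about $\mu\rho/2$ when $\rho$ is large. So a larger ball helps to find a solution. How much does it help to exclude other solutions?

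Write $S_t=\{x\in B_t:P(x)=0\}$, fix $0<r<\rho$, and put
$$\omega=\frac{Lr^2}{\mu(\rho-r)}.$$
Section 2 finds the exact threshold of $\omega$ for uniqueness in square systems. Section 3 finds its under-determined counterpart and counts the solutions beyond these thresholds.

### 1.1 Known Uniqueness Theorems

Let $m=n$. If $P(x_a)=P(x_b)$, linearization at the midpoint gives $\mu\|x_a-x_b\|\le L\|x_a-x_b\|^2/4$. This proves a classical fact.

**Proposition 1.** *For $m=n$, the map $P$ is injective on $B_r$ if $r<2\mu/L$.*

Uniqueness radii obtained from non-degeneracy at a single point also stay bounded as $\rho\to\infty$; see [Kantorovich & Akilov, 1982] and [Jindal et al, 2022]. On the other hand, for $\rho=\infty$ the map is globally injective [Hadamard, 1906]. A link between these extremes is due to [John, 1968].

**Proposition 2.** *If $m=n$ and $\|P'(x)\|\le M$ on $B_\rho$, then $P$ is injective on $B_r$ for $r<\mu\rho/M$.*

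The reason is that the local inverse extends to the open ball of radius $\mu\rho$ about $P(x_0)$, and this ball contains $P(B_r)$. Further criteria in terms of $M/\mu$ are given in [Gevirtz, 1982a] and [Gevirtz, 1982b].

Under (2), John's argument gives injectivity whenever $\|P'(x_0)\|r+Lr^2/2<\mu\rho$. For fixed $P'(x_0)$ this allows $r\sim\sqrt{2\mu\rho/L}$, but (2) and (3) put no upper bound on $\|P'(x_0)\|$. We also use continuation of local inverses. Our radius does not involve $\|P'(x_0)\|$, is asymptotically more than twice as large, and has the best possible leading constant.

### 1.2 Counting Solutions

Bounds on the topology of fibres in terms of derivatives go back to [Yomdin, 1985]. By [Buhovsky et al, 2022, Theorem 1.1], a $C^2$ map on a fixed compact $n$-manifold has at most $C(1+\|P\|_{C^2}/\varepsilon)^{n/2}$ independent homology classes of its zero set that survive in $\{\|P\|<\varepsilon\}$. In that generality the exponent $n/2$ is sharp. It comes from counting the cubes that fill the domain.

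We borrow from these works the ideas of approximating on small cubes and of counting surviving classes. The new point is that under (3) only the cubes along a sphere contribute, which lowers the exponent to $(n-1)/2$.

### 1.3 Continuous Newton Method

We need the standard path-lifting argument in a form that is continuous in the data.

**Lemma 1.** *Let $0<\nu<\mu$. There is a continuous map $N(x,y)$, defined whenever $\|x-x_0\|+\|y-P(x)\|/\nu<\rho$, such that*
$$P(N(x,y))=y,\qquad\|N(x,y)-x\|\le\|y-P(x)\|/\nu .$$

*Proof.* Let $\bar x\in B_\rho$ and $\|\bar v\|=1$. By (3) and duality, $P'(\bar x)\bar z=\bar v$ for some $\bar z$ with $\|\bar z\|\le1/\mu$. Using the pseudo-inverse, form $\bar z+P'(x)^\dagger(v-P'(x)\bar z)$. This vector solves $P'(x)z=v$, is Lipschitz in $(x,v)$, and has norm below $1/\nu$ near $(\bar x,\bar v)$.

Glue these solutions by a Lipschitz partition of unity and extend by positive homogeneity in $v$. We obtain $z(x,v)$ with $P'(x)z=v$ and $\|z\|\le\|v\|/\nu$. Put $N(x,y)=\xi(1)$, where $\dot\xi=z(\xi,y-P(x))$ and $\xi(0)=x$. The speed bound keeps $\xi$ inside $B_\rho$, and $\xi(1)$ depends continuously on $(x,y)$. ∎

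## 2 Uniqueness Radius for Square Systems

**Theorem 1.** *Let $m=n$ and let (2), (3) hold. If $\omega<4+3\sqrt2$, then $P$ is injective on $B_r$.*

The constant comes from one closed curve in $L_1[-1,1]$, formed by the Green functions
$$G_t(s)=\tfrac12(1+\min\{s,t\})(1-\max\{s,t\}),\qquad -1\le t\le1.$$
For $t\le u$ put $l=(u-t)/2$ and $c=(u+t)/2$. The function $G_t-G_u$ is piecewise linear, with values $0,\ l(1+t),\ -l(1-u),\ 0$ at the nodes $-1,t,u,1$. Integration gives
$$d(t,u):=\|G_t-G_u\|_{L_1}=l(1-l)+\frac{lc^2}{1-l}\quad(l<1),\qquad d(-1,1)=0.\tag{5}$$
Set
$$\alpha=2-\sqrt2,\qquad\beta=1-\alpha,\qquad D=\alpha\beta=3\sqrt2-4,$$
so that $2/D=4+3\sqrt2$. By (5), the curve contains an equilateral triangle:
$$d(-\alpha,0)=d(0,\alpha)=d(-\alpha,\alpha)=D.\tag{6}$$
Monotonicity in (5) also gives
$$d(0,u)\le D\ \ (|u|\le\alpha),\qquad d(-u,u)\le D\ \ (\alpha\le u\le1).\tag{7}$$

*Proof of Theorem 1.* Let $x_a,x_b\in B_r$ have the same image, which we may take to be $0$. Put
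$$x(t)=\tfrac{1-t}2x_a+\tfrac{1+t}2x_b,\qquad \Gamma(t)=P(x(t)).$$
Then $\Gamma'$ is Lipschitz with constant $Lr^2$. Hence the operator $Jg=-\int_{-1}^1g\,\Gamma''$ from $L_1$ to $\mathbb R^n$ has norm at most $Lr^2$, and $\Gamma(t)=JG_t$.

Choose $\nu<\mu$ with $R:=DLr^2/2<\nu(\rho-r)$. Then $N_t=N(x(t),\cdot)$ is a continuous right inverse of $P$ on the closed ball $U_t$ of radius $R$ about $\Gamma(t)$. Call $t$ and $u$ *linked* if $U_t\cap U_u$ is non-empty and $N_t=N_u$ on it. Agreement at one point suffices, because the intersection is convex and $P$ is locally injective.

Suppose a pair $(t,u)$ moves continuously with $d(t,u)\le D$. Then $y=(\Gamma(t)+\Gamma(u))/2$ stays in $U_t\cap U_u$. The continuous paths $N_t(y)$ and $N_u(y)$ have the same image under $P$, so they coincide always or never. Thus a linked pair stays linked. Starting from $(0,0)$ and using (7), we see that $0$ is linked with both $\alpha$ and $-\alpha$.

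Let $g$ be the pointwise median of $G_{-\alpha},G_0,G_\alpha$. It lies pointwise between any two of them, so by (6) it is at distance $D/2$ from each. Therefore $Jg\in U_{-\alpha}\cap U_0\cap U_\alpha$, and the three inverses agree at this point. So $-\alpha$ is linked with $\alpha$.

By (7) again, $-1$ is linked with $1$. Hence $x_a=N_{-1}(0)=N_1(0)=x_b$. ∎

Solving the condition of Theorem 1 for $r$ gives the uniqueness radius
$$r_*=\frac{2\rho}{1+\sqrt{1+2DL\rho/\mu}}\ \sim\ \sqrt{(4+3\sqrt2)\,\mu\rho/L}\qquad(\rho\to\infty).$$

**Corollary 1.** *Let $m=n$, let (2), (3) hold, and let $\|P(x_0)\|<\mu r_*/2$. Then method (4) converges to the only solution with $\|x-x_0\|<r_*$, which is therefore the solution nearest to $x_0$.*

*Proof.* Let $p_k=\|P(x_k)\|$. Step $k$ has length at most $\gamma_kp_k/\mu$. If it stays in $B_\rho$, then
$$p_{k+1}\le(1-\gamma_k)p_k+\frac{L\gamma_k^2p_k^2}{2\mu^2}\le p_k-\frac{\gamma_kp_k}2.$$
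By induction the total length is at most $2p_0/\mu<r_*$. So the iterates converge and $p_k\to0$. Now apply Theorem 1. ∎

### 2.1 Three Arcs

To prove sharpness we first show that the triangle (6) cannot be shrunk. Divide the parameter interval into
$$I_1=[-\alpha,0],\qquad I_2=[0,\alpha],\qquad I_3=\{t:\alpha\le|t|\le1\}.$$

**Lemma 2.** *If $t_j\in I_j$ for $j=1,2,3$, then $\max_{i,j}d(t_i,t_j)\ge D$.*

*Proof.* By symmetry assume $t_3>0$. Write $t_1=p-\alpha$, $t_2=u$, $t_3=\alpha+q$ and $v=p+q$, where $p,q,u\ge0$. Suppose all three distances are below $D$. By (5), each pair then satisfies
$$lc^2<(1-l)(l-\alpha)(l-\beta),\tag{8}$$
so either $l<\beta$ or $l>\alpha$.

For the pair $(t_1,t_3)$ we have $l=\alpha+(q-p)/2\ge\alpha/2$ and $c=v/2\ge\alpha-l$. If $l<\beta$, then (8) gives $l(\alpha-l)<(1-l)(\beta-l)$, that is, $2l(1-l)<\beta$. This is false on $[\alpha/2,1/2]$, so $l>\alpha$. Since $(1-l)(l-\beta)/l\le(1-\sqrt\beta)^2<0.128$, inequality (8) yields
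$$q-p>3.9v^2,\qquad p<\tfrac12(v-3.9v^2)<0.033.\tag{9}$$

For the pair $(t_1,t_2)$ we have $l\le\alpha$. Hence $l<\beta$, which gives $u<p+1/4$. Expanding (5) shows that for this pair $4(1-l)(d-D)$ equals
$$W(p,u)=2Du-2\alpha p-\sqrt2u^2+2\sqrt2pu-Dp^2+(u-p)(p^2+u^2).$$
So $W(p,u)<0$. By reflection, the pair $(t_2,t_3)$ gives $W(-q,-u)<0$.

For $u\ge p$ we have
$$W(p,u)\ge0.48u-1.18p-1.42u^2+2pu.$$
The right side is concave in $u$. Its values at $u=3.6p$ and $u=p+1/4$ are $p(0.548-11.2032p)$ and $0.03125-0.91p+0.58p^2$, and both are non-negative by (9). Therefore $u<3.6p\le1.8v$.

Finally,
$$W(p,u)+W(-q,-u)=2\alpha(q-p)+2\sqrt2u(v-u)-D(p^2+q^2)+(q-p)(u^2-uv+p^2+pq+q^2).$$
The last term is non-negative. By (9), the other terms add up to at least $(7.8\alpha-2.88\sqrt2-D)v^2\ge0$. This is a contradiction. ∎

### 2.2 The Constant Cannot Be Increased

**Theorem 2.** *Let $\omega_0>4+3\sqrt2$. For some $n$ there is a smooth square system, with the Euclidean norm in the pre-image space and the $\ell_1$ norm in the image space, which satisfies (2), (3) and $\omega<\omega_0$ and has two solutions in $B_r$.*

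*Proof.* Fix $0<\eta<0.01$ and put $\kappa=D/2-\eta$. Choose a smooth odd function $\chi$ with $\chi(t)=t$ on $[-1,1]$, $0\le\chi'\le1$ and $|\chi''|\le\eta$, such that $\chi'=0$ outside some interval $[-T,T]$.

*Step 1: a finite-dimensional curve.* Split $[-1,1]$ into $k$ equal intervals. Take smooth functions $0\le\phi_i\le1$, each supported in its own interval, with $\sum_i\int\phi_i\to2$ as $k\to\infty$. Define $\Gamma:\mathbb R\to\ell_1^k$ by $\Gamma_i''=-\phi_i$ and $\Gamma_i(\pm1)=0$. Then $\|\Gamma''\|\le1$ and $\|\Gamma'\|\le2$. The functions $G_t$ are uniformly Lipschitz, so uniformly on $[-1,1]^2$
$$\|\Gamma(t)-\Gamma(u)\|=\sum_i\Big|\int(G_t-G_u)\phi_i\Big|\to d(t,u).$$

Each $\Gamma_i$ is non-negative on $[-1,1]$ and non-positive outside it. Hence $\|\Gamma(t)-\Gamma(u)\|\ge\|\Gamma(t)-\Gamma(1)\|$ for $|t|\le1\le|u|$. Enlarge $I_3$ to $\{\alpha\le|t|\le T\}$. By Lemma 2, we can fix $k$ so large that no point is within $\kappa+\eta/2$ of all three sets $\Gamma(I_j)$.

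Mollify $\min\{\kappa,(\operatorname{dist}(y,\Gamma(I_j))-\eta/4)_+\}$ at scale $\eta/4$. This gives smooth 1-Lipschitz functions $f_j\ge0$ on $\ell_1^k$, constant outside a compact set, with
$$f_j=0\text{ on }\Gamma(I_j),\qquad\max_jf_j=\kappa\text{ everywhere}.\tag{10}$$

*Step 2: a local diffeomorphism.* On the plane $Z=\{w\in\mathbb R^3:\sum w_j=0\}$, the function $V(w)=\ln(2\sum e^{w_j})$ is strictly convex and coercive, with minimum $\ln6$ at the origin. For $a>\ln6$, let $w(\varphi,a)$ be the point of $Z$ with polar angle $\varphi$ at which $V=a$. It is smooth in $(\varphi,a)$, and $\partial_\varphi w\ne0$.

Put $n=k+2$. On the slab $\Omega=\{(y,\varphi,s)\in\mathbb R^k\times\mathbb R\times\mathbb R:|s|\le\kappa-\eta\}$ define
$$b_j=e^{2(s+f_j(y))/\eta},\qquad\bar b=\tfrac13\sum_j b_j,\qquad\zeta_j=w_j(\varphi,\bar b)+b_j-\bar b.$$
This is legitimate, since (10) gives $\bar b\ge e^2/3>\ln6$. We have $\zeta\in Z$ and $\sum_j e^{\zeta_j-b_j}=1/2$. Differentiating the last identity along any tangent vector gives
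$$\sum_je^{\zeta_j-b_j}\dot\zeta_j=\frac2\eta\sum_je^{\zeta_j-b_j}\,b_j\,(\dot s+\dot f_j).$$
Identify $Z$ linearly with $\ell_1^2$. The $b_j$ are bounded away from zero and $|\dot f_j|\le\|\dot y\|$. Hence $|\dot s|\le\|\dot y\|+M\|\dot\zeta\|$ for some constant $M>0$. The map $\Phi=(y,M\zeta):\Omega\to\ell_1^n$ thus satisfies
$$|\dot s|\le\|\dot\Phi\|.\tag{11}$$

If $\dot\Phi=0$, then $\dot y=0$ and $\dot s=0$, and therefore $\dot\varphi=0$. So $\Phi'$ is invertible. Since $\zeta$ is periodic in $\varphi$ and independent of $y$ for large $y$, all of $\Phi'$, $(\Phi')^{-1}$ and $\Phi''$ are bounded.

*Step 3: opening the loop.* For $y=\Gamma(t)$, $|t|\le T$, the equation $\sum e^{-b_j}=1/2$ has a unique root $s(t)$, which is smooth in $t$. At this root $\min_jb_j=e^{2s/\eta}$ lies in $[\ln2,\ln6]$, so $|s(t)|<\eta$.

The vector $(\bar b-b_j)_{j=1}^3\in Z$ has $V=\bar b>\ln6$, so it is non-zero. Let $\varphi(t)$ be a continuous choice of its polar angle. The arc $\widetilde\Gamma=(\Gamma,\varphi,s)$ then satisfies $\Phi(\widetilde\Gamma)=(\Gamma,0)$.

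For $t\in I_j$, this vector lies in the closed $120^\circ$ sector where the $j$-th coordinate is largest. As $t$ runs from $-1$ to $1$, it passes through sectors $3,1,2,3$ and returns to its initial value. Hence $\varphi(1)-\varphi(-1)=\pm2\pi$, and $\widetilde\Gamma(\pm1)$ are *distinct* zeros of $\Phi$.

Since $n\ge3$, an arbitrarily $C^2$-small perturbation fixing these two points makes $\widetilde\Gamma$ an embedded arc in $\{|s|<\eta\}$. Any two smooth embeddings of a closed interval into a connected manifold of dimension at least two differ by a compactly supported diffeomorphism [Hirsch, 1976, Chapter 8]. So there is a diffeomorphism $\Theta$, compactly supported in $\{|s|<\eta\}$, with $\Theta(te_1)=\widetilde\Gamma(t)$ for $|t|\le T$. The map $F=\Phi\circ\Theta$ has the following properties:

- $F'$, $(F')^{-1}$ and $F''$ are bounded on $\Omega$;
- inequality (11) holds for $F$ wherever $|s|>\eta$;
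- $F(\pm e_1)=0$;
- $\|\partial_1F\|\le3$ and $\|\partial_1^2F\|\le1+\eta$ on the segment $[-Te_1,Te_1]$.

*Step 4: rescaling.* Write $\xi=(\xi_1,\xi')\in\mathbb R^n$. Let $\psi:\mathbb R^{n-1}\to[0,1]$ be smooth and supported in the unit ball, with $\psi(0)=1$. For $0<\varepsilon<1$ and $\lambda\ge\varepsilon^{-2}$ put
$$\begin{aligned}\Psi_1(\xi)&=\varepsilon^2\xi_1+(1-\varepsilon^2)\psi(\varepsilon\xi')\chi(\xi_1),\\ \Psi_i(\xi)&=\varepsilon^2\xi_i\qquad(1<i<n),\\ \Psi_n(\xi)&=2\eta\tanh(\varepsilon^2\xi_n)+\xi_n/\lambda.\end{aligned}$$
Define
$$P(x)=\lambda^2F(\Psi(x/\lambda)),\qquad x_0=0,\qquad r=\lambda,\qquad\rho=(\kappa-3\eta)\lambda^2.$$
For $x\in B_\rho$ we have $|\Psi_n|\le\kappa-\eta$, so $P$ is well defined. Also $P(\pm\lambda e_1)=0$.

We first check (2). Here $P''(x)=(F\circ\Psi)''(x/\lambda)$. All first and second partial derivatives of $\Psi$ are $O(\varepsilon)$, except $\partial_1\Psi_1$ and $\partial_1^2\Psi_1$. Thus, uniformly in $\lambda$,
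$$\|P''\|\le(\psi\chi')^2\|\partial_1^2F\|+\psi|\chi''|\,\|\partial_1F\|+O(\varepsilon).$$
The first two terms vanish unless $|\xi_1|\le T$ and $\|\xi'\|\le1/\varepsilon$. In that region $\Psi(\xi)$ is within $O(\varepsilon)$ of the segment $[-Te_1,Te_1]$. So we can fix $\varepsilon$ such that (2) holds with $L=1+5\eta$ for all $\lambda\ge\varepsilon^{-2}$.

To check (3), let $\lambda\to\infty$. The matrix $\Psi'$ is triangular with positive diagonal, so $P'$ is invertible. Suppose $P'(x)z=v$ with $\|v\|=1$. The vector $q=(F')^{-1}v=\lambda\Psi'z$ is uniformly bounded. Hence $z_i=O(1/\lambda)$ for $1<i<n$, and
$$z_n=\frac{q_n}{1+2\eta\varepsilon^2\lambda\cosh^{-2}(\varepsilon^2\xi_n)}.$$
If $|\varepsilon^2\xi_n|\le1$, then $z_n=O(1/\lambda)$. Otherwise $|\Psi_n|>\eta$, so (11) gives $|z_n|\le|q_n|\le1$; moreover, $\partial_n\Psi_1=0$ there. In both cases the first row of $q=\lambda\Psi'z$ gives $z_1=O(1/\lambda)$.

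So $\|z\|\le1+O(1/\lambda)$, and (3) holds with $\mu\to1$. Consequently $\omega\to(1+5\eta)/(\kappa-3\eta)$. This tends to $2/D=4+3\sqrt2$ as $\eta\to0$. ∎

*Remark.* Step 4 also applies to $F(t,s)=(\pi^{-2}+s)e^{i\pi t}+\pi^{-2}$, with $\kappa=\pi^{-2}$. So for maps of the Euclidean plane the best threshold lies between $4+3\sqrt2\approx8.24$ and $\pi^2\approx9.87$. We do not determine it.

## 3 Under-Determined Systems and the Number of Solutions

### 3.1 Connectedness Radius

For $m<n$ interior solutions are never isolated, and the natural substitute for uniqueness is connectedness. Its threshold is smaller and much easier to find.

**Theorem 3.** *Let (2), (3) hold, and let $S_r\ne\emptyset$. If $\omega<2$, then $S_r$ contracts to a point within $S_\rho$. For all $m<n$ and every value $\omega>2$, there is a system in maximum norms for which $B_r$ meets two components of $S_\rho$.*

*Proof.* Fix $x_a\in S_r$ and choose $\nu<\mu$ with $Lr^2/2<\nu(\rho-r)$. For $x\in S_r$ and $0\le t\le1$, condition (2) gives
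$$\|P((1-t)x+tx_a)\|\le\tfrac L2t(1-t)\|x-x_a\|^2\le Lr^2/2.$$
So $N((1-t)x+tx_a,\,0)$ is the required contraction.

For the example take $x_0=0$ and
$$P_1=x_1-r-\tfrac12(r^2-x_n^2),\qquad P_i=x_i\quad(2\le i\le m).$$
Conditions (2), (3) hold with $L=\mu=1$. A connected set of solutions containing both points $re_1\pm re_n$ has a point with $x_n=0$. At that point $x_1=r+r^2/2$, which exceeds $\rho$ when $\omega>2$. ∎

### 3.2 Upper Bound

Let $\mathsf b(r,\rho)$ be the rank of the map $H_*(S_r)\to H_*(S_\rho)$. Here $H_*$ is singular homology over a field, summed over all degrees. The part of degree zero counts the path components of $S_\rho$ that meet $B_r$. For $m=n$, the number $\mathsf b(r,\rho)$ is simply the number of solutions in $B_r$.

**Theorem 4.** *Let $m\le n$, let (2), (3) hold, and let $\rho-r\ge\mu/L$. Then*
$$\mathsf b(r,\rho)\le C_n(1+\omega)^{(n-1)/2},$$
*where $C_n$ depends only on $n$.*

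*Proof.* Choose Auerbach bases in both spaces, so that each norm lies between the maximum norm and the $\ell_1$ norm of the coordinates. Replacing the image norm by the maximum norm keeps $L$ and divides $\mu$ by $m$. We make this replacement and then rescale to $L=\mu=1$. Put
$$\delta=\rho-r\ge1,\qquad a=\sqrt\delta/4\le\delta/4,\qquad\varepsilon=a^2/2=\delta/32.$$

*Step 1: a piecewise linear model.* Tile $\mathbb R^n$ by a grid of closed cubes with side $a/n$. Each has diameter at most $a$. Let $K$ be the union of the cubes meeting $B_r$, and let $O$ be the union of the other cubes meeting $B_{r+\delta/2}$. Put $X=K\cup O$ and $\Sigma=K\cap O$. Then
$$K\subset B_{r+\delta/4},\qquad B_{r+\delta/2}\subset X\subset B_\rho.$$

Subdivide the cubes barycentrically, and let $Q$ be the piecewise affine interpolant of $P$. By (2), $\|Q-P\|\le\varepsilon$. Cut each simplex along the sets $Q_i=\pm Q_j$, $i\le j$, and subdivide barycentrically again. Now $g=\|Q\|$ is affine on every simplex, and the number of simplices per cube is bounded in terms of $n$.

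Let $E$ be the number of simplices in $\Sigma$. A cube of $K$ that meets $\Sigma$ must meet the sphere $\partial B_r$. Comparing volumes gives
$$E\le C'_n(1+r/a)^{n-1}\le C''_n(1+\omega)^{(n-1)/2}.$$
It remains to prove that $\mathsf b(r,\rho)\le3E$.

Put $t_j=(2j+1)\varepsilon$ for $j\ge0$. For a subcomplex $Y\subset X$, let $Y_j$ consist of the simplices of $Y$ on which $g\le t_j$. Since $g$ is affine on simplices, $Y\cap\{g\le t_j\}$ deformation retracts onto $Y_j$. We identify their homologies.

*Step 2: Newton flow.* For $x\in K$ and $\theta\in[0,1]$, obtain $y_\theta(x)$ by moving $P(x)$ straight towards the origin through the distance $\theta\min\{\|P(x)\|,4\varepsilon\}$. Using Lemma 1 with $\nu=1/2$, put $\Lambda_\theta(x)=N(x,y_\theta(x))$. This homotopy starts at the identity and moves points by at most $8\varepsilon=\delta/4$, so it stays in $X$.

Let $j\ge1$. Since $|g-\|P\||\le\varepsilon$, the set $X\cap\{g\le t_j\}$ contains $\Lambda_\theta(K_{j-1})$ for every $\theta$. It also contains $\Lambda_1(K_{j+1})$. Therefore
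$$\text{a cycle in }K_{j-1}\text{ that bounds in }K_{j+1}\text{ also bounds in }X_j.\tag{12}$$

*Step 3: counting on $\Sigma$.* Put $\mathcal H_j=H_*(K_j,\Sigma_j)$. This equals $H_*(X_j,O_j)$, because the two relative simplicial chain complexes coincide. Let $A_j$ be the image of $H_*(K_0)$ in $\mathcal H_j$. The maps $A_j\to A_{j+1}$ are onto. For large $j$ we have $A_j=0$, since $K$ contracts within $B_{r+\delta/2}$ to a point of $O$.

For $j\ge1$, let $E_j$ be the number of simplices of $\Sigma_{j+1}$ that are not in $\Sigma_{j-1}$. We claim that
$$\dim\ker(A_j\to A_{j+1})\le E_j.\tag{13}$$
Consider the space of chains $c$ in $K_{j+1}$ with $\partial c=z+\sigma$, where $z$ is a chain in $K_{j-1}$ and $\sigma$ is a combination of those $E_j$ simplices. This decomposition is unique, and $\partial z=-\partial\sigma$ lies in $\Sigma_{j-1}$. So $c\mapsto[z]\in\mathcal H_j$ is a well-defined linear map. By (12) it vanishes whenever $\sigma=0$. Hence its rank is at most $E_j$.

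An element of the kernel in (13) is represented by a cycle $z_0$ in $K_0$ such that $z_0+\sigma'$ bounds in $K_{j+1}$, for some chain $\sigma'$ in $\Sigma_{j+1}$. Adding to $z_0$ the part of $\sigma'$ that lies in $\Sigma_{j-1}$ does not change its class. So this element is in the image of the linear map above, which proves (13).

Each simplex of $\Sigma$ is counted in at most two of the numbers $E_j$. Summing (13) gives $\dim A_1\le2E$. The kernel of $H_*(K_1)\to\mathcal H_1$ is the image of $H_*(\Sigma_1)$, so its dimension is at most $E$. Thus $H_*(K_0)\to H_*(K_1)$ has rank at most $3E$.

Finally, $\|P\|\le4\varepsilon$ wherever $g\le t_1$, and $\Lambda_1$ fixes solutions. So the inclusion $S_r\subset S_\rho$ factors as
$$S_r\subset K\cap\{g\le t_0\}\subset K\cap\{g\le t_1\}\xrightarrow{\ \Lambda_1\ }S_\rho.$$
Hence $\mathsf b(r,\rho)\le3E$. ∎

### 3.3 Lower Bound

**Theorem 5.** *Let $n\ge2$ and $1\le m\le n$, and let both norms be Euclidean. There are $L,\mu,c>0$, depending only on $n$, with the following property. For every $\rho\ge1$ there is a smooth system satisfying (2), (3) such that, for every $r\le\rho/2$, at least $c(1+\omega)^{(n-1)/2}$ components of $S_\rho$ meet $B_r$.*

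*Proof.* The torus $\mathbb T=\mathbb R^{n-1}/\mathbb Z^{n-1}$ embeds in $\mathbb R^n$ as a hypersurface. A tubular neighbourhood gives a smooth embedding $F:\mathbb T\times[-1,1]\to\mathbb R^n$. Rotate the image so that one of its points farthest from the origin lies on the positive first axis. Then $F_1$ has a unique maximum point.

Choose an interior point $p$ so close to this maximum that $\{F_1\ge F_1(p)\}$ has diameter below $1/4$. After translating $\mathbb T$ and reparametrizing $[-1,1]$, we may assume $p=(0,0)$. For $x=(x',x_n)$ and $x_0=0$ put
$$P_i(x)=\rho\,\big[F_i(x'/\sqrt\rho,\ x_n/\rho)-F_i(0,0)\big],\qquad i=1,\dots,m.$$
The matrix $P'$ consists of the first $m$ rows of $F'\operatorname{diag}(\sqrt\rho,\dots,\sqrt\rho,1)$. So (3) holds with $\mu=\min\sigma_{\min}(F')$, and (2) holds with $L=\max\|F''\|$.

At every solution, $x'/\sqrt\rho$ is within $1/4$ of $\mathbb Z^{n-1}$. Therefore the solutions $(\sqrt\rho\,k,0)\in B_\rho$, $k\in\mathbb Z^{n-1}$, lie in different components. At least $c'_n(1+r^2/\rho)^{(n-1)/2}$ of them belong to $B_r$. Since $\omega\le2Lr^2/(\mu\rho)$, the claim follows. ∎

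## 4 Conclusions

Under conditions (2) and (3), the range of solvable residuals grows linearly with $\rho$, while the radius of guaranteed uniqueness grows like $\sqrt{\mu\rho/L}$. Over all dimensions and norms, the exact leading factor is $\sqrt{4+3\sqrt2}$ for uniqueness in square systems and $\sqrt2$ for connectedness in under-determined ones. For fixed $n\ge2$ and large $L\rho/\mu$, the worst-case number of components of the solution set meeting $B_{\rho/2}$ has order $(L\rho/\mu)^{(n-1)/2}$, for every number of equations $m\le n$. The exact uniqueness constant for two Euclidean norms, and the dependence of $C_n$ on $n$, are left open.

## References

[Buhovsky et al, 2022] Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E. & Stojisavljević, V. (2022). Coarse nodal count and topological persistence. arXiv:2206.06347.

[Gevirtz, 1982a] Gevirtz, J. (1982). Injectivity of quasi-isometric mappings of balls. *Proc. Amer. Math. Soc., 85*, 345–349.

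[Gevirtz, 1982b] Gevirtz, J. (1982). Injectivity in Banach spaces and the Mazur–Ulam theorem on isometries. *Trans. Amer. Math. Soc., 274*, 307–318.

[Hadamard, 1906] Hadamard, J. (1906). Sur les transformations ponctuelles. *Bull. Soc. Math. France, 34*, 71–84.

[Hirsch, 1976] Hirsch, M. W. (1976). *Differential Topology*. New York: Springer.

[Jindal et al, 2022] Jindal, A., Chatterjee, D. & Banavar, R. (2022). Estimates on the size of the domain of the implicit function theorem: a mapping degree based approach. arXiv:2205.12661.

[John, 1968] John, F. (1968). On quasi-isometric mappings, I. *Comm. Pure Appl. Math., 21*, 77–110.

[Kantorovich & Akilov, 1982] Kantorovich, L. V. & Akilov, G. P. (1982). *Functional Analysis*. 2nd ed. Oxford: Pergamon Press.

[Mysovskikh, 1949] Mysovskikh, I. (1949). On convergence of Newton's method. *Trudy Mat. Inst. Steklov, 28*, 145–147 (in Russian).

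[Polyak, 1964] Polyak, B. T. (1964). Gradient methods for solving equations and inequalities. *USSR Comput. Math. Math. Phys., 4(6)*, 17–32.

[Polyak & Tremba, 2017] Polyak, B. T. & Tremba, A. A. (2017). Newton method with adaptive step-size for under-determined systems of equations. *Proceedings of the OPTIMA-2017 Conference*, 475–480.

[Yomdin, 1985] Yomdin, Y. (1985). Global bounds for the Betti numbers of regular fibers of differentiable mappings. *Topology, 24*, 145–152.
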